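# A Short Proof of the Gap Function Characterization of Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima associated with the quasi-variational inequality problem (QVIP) a class of gap functions. Each is built from a differentiable, strictly convex regularization and a convex outer approximation of the convex constraint set that preserves its tangent cone. He proved that these functions are nonnegative on the feasible set and vanish there exactly at the solutions. We give a proof in which one implication is the gradient inequality and the other is a limit of difference quotients. It uses neither strict convexity nor the existence of a minimizer in the subproblem.

**Keywords.** Quasi-variational inequality, gap function, outer approximation, tangent cone.

**2020 Mathematics Subject Classification.** 49J40, 90C33

## 1 Introduction

Let $F:\Re^n\to\Re^n$ be a mapping, and let $S:\Re^n\rightrightarrows\Re^n$ assign a constraint set to each point. A solution of the *quasi-variational inequality problem* (QVIP) is a point $x$ with $x\in S(x)$ and

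$$\langle F(x),y-x\rangle\ge 0\qquad\forall y\in S(x). \tag{1}$$

Our only standing assumption is the following.

**(A)** Every set $S(x)$ is convex.

All solutions lie in the feasible set

$$X=\{x\in\Re^n \mid x\in S(x)\}. \tag{2}$$

A constant $S$ gives the ordinary variational inequality. Its reformulations as a minimization problem include the gap function [1], the regularized gap function [6], and the general classes of [10, 13]. Taji and Fukushima [12] showed that nonlinear constraints can be linearized in the subproblem defining such a function, and Bigi and Passacantando [3] did the same for equilibrium problems. Gap functions for the QVIP are studied in [2, 7, 8, 9, 11].

This note concerns the main result of Fukushima [7, Theorem 2], which allows both the objective and the constraint set of the subproblem to be modified. The proof in [7] introduces the minimizer $y(x)$ of the subproblem and identifies it with $x$. In one direction this is done by adding two variational inequalities and using strict monotonicity of a gradient, and in the other by uniqueness of the minimizer. We prove the whole theorem without introducing $y(x)$.

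The tools are classical. Comparing a regularized function with its linear part, by the gradient inequality and by differentiation along a segment, is how one proves the minimum principle for convex functions. The same device underlies the auxiliary problem principle [4, 5]. The idea of controlling the outer approximation by its tangent cone is taken from [7]. Our contribution is the shorter arrangement of these ideas, together with the weaker hypotheses it permits.

## 2 Gap Functions

For a convex set $C$ and a point $x\in C$, the tangent cone of $C$ at $x$ is

$$\operatorname{cl}\{t(y-x)\mid t\ge0,\ y\in C\},$$

that is, the smallest closed cone containing $C-x$.

Given $\varphi:\Re^n\times\Re^n\to\Re$ and $\Gamma:\Re^n\rightrightarrows\Re^n$, the gap function of [7] is

$$f(x)=-\inf\{\varphi(x,y)\mid y\in\Gamma(x)\}. \tag{3}$$

We allow the value $+\infty$. The conditions placed on $\varphi$ and $\Gamma$ in [7] are listed below with their original labels. Unless otherwise indicated, $x$ ranges over $\Re^n$.

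**(B1)** $\varphi(x,\cdot)$ is a differentiable, strictly convex function.

**(B2)** $\varphi(x,x)=0$.

**(B3)** $\nabla_y\varphi(x,x)=F(x)$.

**(C1)** $\Gamma(x)$ is a closed convex set.

**(C2)** $S(x)\subseteq\Gamma(x)$.

**(C3)** $x\in\Gamma(x)$ exactly when $x\in X$.

**(C4)** If $x\in X$, the tangent cones $\mathscr T_S(x)$ of $S(x)$ and $\mathscr T_\Gamma(x)$ of $\Gamma(x)$ at $x$ are equal.

The model case is $\varphi(x,y)=\langle F(x),y-x\rangle+\frac12\|y-x\|^2$, with $\Gamma(x)$ obtained by linearizing at $x$ a system of differentiable convex inequalities that describes $S(x)$ and satisfies a constraint qualification.

The next statement is [7, Theorem 2]. There it is also assumed that $F$ is continuously differentiable, that each $S(x)$ is nonempty and closed, and that the infimum in (3) is attained. We omit these assumptions.

**Theorem 1** *Assume* (A), (B1)–(B3) *and* (C1)–(C4). *Then $f\ge0$ on $X$, and the solutions of QVIP* (1) *are precisely the points $x\in X$ with $f(x)=0$.*

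**Proof.** Every solution lies in $X$, so fix $x\in X$. By (C2), $x\in\Gamma(x)$, whence $f(x)\ge-\varphi(x,x)=0$.

Suppose that $x$ is a solution. The closed cone $\{d\mid\langle F(x),d\rangle\ge0\}$ contains $S(x)-x$, so it contains $\mathscr T_S(x)=\mathscr T_\Gamma(x)\supseteq\Gamma(x)-x$. By (B2), (B3) and the gradient inequality for the convex function $\varphi(x,\cdot)$,

$$\varphi(x,y)\ge\langle F(x),y-x\rangle\ge0\qquad\forall y\in\Gamma(x). \tag{4}$$

Thus $f(x)=0$.

Suppose that $f(x)=0$. Then $\varphi(x,\cdot)\ge0$ on $\Gamma(x)$, and hence on its convex subset $S(x)$, which contains $x$. By (B2) and (B3),

$$\langle F(x),y-x\rangle=\lim_{t\downarrow0}\frac{\varphi(x,x+t(y-x))}{t}\ge0\qquad\forall y\in S(x). \tag{5}$$

Thus $x$ is a solution. $\square$

The rest of this section records which hypotheses the argument needs.

**Proposition 1** *Assume* (A). *The conclusions of Theorem 1 hold if, for each $x\in X$, the function $\varphi(x,\cdot)$ is convex and is differentiable at $x$, with value $0$ and gradient $F(x)$ there, and*

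$$S(x)\subseteq\Gamma(x)\subseteq x+\mathscr T_S(x). \tag{6}$$

**Proof.** The preceding proof uses no other property of $\varphi$. It uses (C1) and (C4) only to obtain $\Gamma(x)-x\subseteq\mathscr T_S(x)$, which is now assumed, and it does not use (C3). $\square$

In particular, $\Gamma(x)$ need be neither closed nor convex. The choice $\varphi(x,y)=\langle F(x),y-x\rangle$ and $\Gamma=S$ is also admissible, so the same proof covers the unregularized gap function of [7, Theorem 1].

For convex outer approximations, the second inclusion in (6) cannot be relaxed if the result is to hold for every $F$.

**Proposition 2** *Assume* (A). *Let $x\in X$, and let $\Gamma(x)$ be a convex set that contains $S(x)$ but is not contained in $x+\mathscr T_S(x)$. Then there is a constant mapping $F$ for which $x$ solves QVIP* (1), *while $f(x)>0$ for every $\varphi$ satisfying* (B1)–(B3).

**Proof.** Choose $z\in\Gamma(x)$ with $z-x\notin\mathscr T_S(x)$. Separating $z-x$ from this closed convex cone gives a vector $v$ such that $\langle v,z-x\rangle<0\le\langle v,d\rangle$ for all $d\in\mathscr T_S(x)$. With $F\equiv v$, the point $x$ is a solution. On the other hand, $\varphi(x,x+t(z-x))/t\to\langle v,z-x\rangle<0$ as $t\downarrow0$. Hence $\varphi(x,\cdot)$ takes a negative value on the segment $[x,z]\subseteq\Gamma(x)$, and $f(x)>0$. $\square$

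## 3 Concluding Remarks

Compared with [7], the proof of Theorem 1 dispenses with the existence and uniqueness of $y(x)$, the optimality condition at $y(x)$, and the strict monotonicity of $\nabla_y\varphi(x,\cdot)$. Existence of $y(x)$ does not follow from the other conditions. For example, take $n=1$, $S\equiv\Gamma\equiv\Re$, $F\equiv1$ and $\varphi(x,y)=e^{y-x}-1$. All hypotheses of Theorem 1 hold, but the infimum in (3) is never attained.

One could also shorten the proof in [7] by quoting the minimum principle for $\varphi(x,\cdot)$ on $\Gamma(x)$, and then transferring the resulting variational inequality between $\Gamma(x)$ and $S(x)$ through their tangent cones. Written out in full, that route already contains the computations (4) and (5), and it performs both on $\Gamma(x)$. The further saving here is modest. Taking the limit (5) inside $S(x)$ removes the transfer from one implication and makes the convexity of $\Gamma(x)$ unnecessary under (6).

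The continuity and directional differentiability of $f$ are separate results of [7], obtained under further assumptions. We make no claim about them under the weaker hypotheses of Proposition 1.

## References

[1] A. Auslender, *Optimisation: Méthodes Numériques*, Masson, Paris, 1976.

[2] D. Aussel, R. Correa and M. Marechal, Gap functions for quasivariational inequalities and generalized Nash equilibrium problems, *Journal of Optimization Theory and Applications*, **151** (2011), 474–488.

[3] G. Bigi and M. Passacantando, Gap functions and penalization for solving equilibrium problems with nonlinear constraints, *Computational Optimization and Applications*, **53** (2012), 323–346.

[4] G. Bigi and M. Passacantando, Auxiliary problem principles for equilibria, *Optimization*, **66** (2017), 1955–1972.

[5] G. Cohen, Auxiliary problem principle extended to variational inequalities, *Journal of Optimization Theory and Applications*, **59** (1988), 325–333.

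[6] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, **53** (1992), 99–110.

[7] M. Fukushima, A class of gap functions for quasi-variational inequality problems, *Journal of Industrial and Management Optimization*, **3** (2007), 165–171. Theorem numbers refer to the manuscript of August 15, 2006.

[8] F. Giannessi, Separation of sets and gap functions for quasi-variational inequalities, in *Variational Inequalities and Network Equilibrium Problems*, F. Giannessi and A. Maugeri, eds., Plenum Press, New York, pp. 101–121, 1995.

[9] N. Harms, C. Kanzow and O. Stein, Smoothness properties of a regularized gap function for quasi-variational inequalities, *Optimization Methods and Software*, **29** (2014), 720–750.

[10] T. Larsson and M. Patriksson, A class of gap functions for variational inequalities, *Mathematical Programming*, **64** (1994), 53–79.

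[11] K. Taji, On gap functions for quasi-variational inequalities, *Abstract and Applied Analysis*, **2008** (2008), Article ID 531361.

[12] K. Taji and M. Fukushima, A new merit function and a successive quadratic programming algorithm for variational inequality problems, *SIAM Journal on Optimization*, **6** (1996), 704–713.

[13] J.H. Wu, M. Florian and P. Marcotte, A general descent framework for the monotone variational inequality problem, *Mathematical Programming*, **61** (1993), 281–300.
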